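# The Exact Price of Unknown Statistics in Arbitrarily Varying Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean service rates of a wireless network have sub-linear total variation, a scheduler that must learn them can match one that knows them. This paper asks how much of the informed scheduler's stability region survives when that assumption fails, and determines the fraction exactly for every interference constraint. If the mean rates vary arbitrarily in $[\mu_{\min},\mu_{\max}]$, the fraction is

$$1-\Big(1-\frac{\mu_{\min}}{\mu_{\max}}\Big)\Big(1-\frac1{\chi_f}\Big),$$

where $\chi_f$ is the fractional chromatic number of the constraint. The drop from 1 to this value occurs as soon as the cumulative variation budget fails to be sub-linear. More generally, if any fraction $p$ of the slots carries at most a fraction $\phi(p)$ of a link's capacity, the answer is $1/(\chi_f\,\phi(1/\chi_f))$. A single parameter-free policy, MW-EXP3, attains all of these values. We further prove that under every time-homogeneous assumption on the channels, MW-EXP3 supports as large a fraction as any policy designed for that assumption.

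**Keywords:** scheduling, wireless networks, non-stationarity, bandit feedback, fractional coloring

## 1 Introduction

Wireless links are exposed to mobility, blockage and outside interference. Their average quality can change as fast as a scheduler can measure it, and a scheduler usually measures only the links that it activates. The Max-Weight policy [2] multiplies each queue length by the link's mean service rate, so it cannot be run as it stands when these rates are unknown. In this work we determine how much throughput the missing knowledge costs.

Nguyen and Modiano [1] studied a natural benchmark, the *idealized stability region*. It consists of all time-varying traffic that can be stabilized by a scheduler that knows the current statistics. Their policy MW-UCB, which builds on [3], is tuned to the horizon $T$ and to two exponents $\alpha,\beta<1$. It stabilizes all traffic for which the informed scheduler has backlog $O(T^\beta)$, provided that the mean rates have total variation $O(\ell^\alpha)$ over every period of length $\ell$. This assumption makes the channels nearly constant on most windows of any fixed length, so it excludes every channel that keeps fluctuating at a steady pace. We ask what fraction of the idealized region can be guaranteed without it.

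Previous works avoid this question by restricting some other part of the model. In [4, 5] the channels are arbitrary, but the controller sees them before deciding. Slow linear drift is allowed in [6], at the cost of a traffic slack that depends on the drift. The policies of [7, 8] handle arbitrary rates under bandit feedback, but require that a slowly changing reference policy can serve the traffic. In online learning, linear variation is known to force linear regret [9], which suggests a loss but does not identify it.

Three results are closest to our formula. The fraction $1/\chi_f$ is the guarantee of time sharing among independent sets [10]. Sharp bounds on the expected maximum of dependent variables with given marginals are due to Lai and Robbins [11], and were extended to maxima of sums by Meilijson and Nádas [12]. An expression of the same shape as our first formula, with a per-round budget in place of $1/\chi_f$, is an achievable competitive ratio for bandits with knapsacks [13]. To our knowledge, the optimal fraction of the idealized region has not been determined before.

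Our contributions are the following.

- We describe a channel by how unevenly its capacity is spread over time, and compute the optimal fraction for every such description and every interference constraint (Theorem 1). When all links share one description, the network enters only through $\chi_f$.
- We show that, for a given range of rates, a cumulative variation budget leads to one of only two fractions (Corollary 1).
- We give a policy that attains these fractions without knowing the horizon or anything about the channels (Theorem 2). Under the assumption of [1] it stabilizes the entire idealized region.
- We prove that the same policy is optimal for every closed, shift-invariant class of channels, and express the optimal fraction through games of finite length (Theorem 3). Strong stability follows for traffic with window-based slack (Corollary 2).

Section 2 states the model. Section 3 presents the formulas and their converses. Section 4 develops the policy and proves its optimality. Section 5 evaluates examples, and Section 6 concludes.

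## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

We use the single-hop model of [1], with capacities normalized to $[0,1]$. There is a set $E$ of $n$ links and a set $\mathcal M\subseteq\{0,1\}^E$ of schedules. We assume that every link can be activated alone, and that switching off links in a schedule gives a schedule.

In slot $t=0,1,\dots$ the scheduler picks $x(t)\in\mathcal M$. Link $e$ receives arrivals $a_e(t)\in[0,A]$, has capacity $\theta_e(t)\in[0,1]$, and obtains service $b_e(t)=x_e(t)\theta_e(t)$. The queues start empty and evolve as

$$Q_e(t+1)=\big(Q_e(t)+a_e(t)-b_e(t)\big)^+ .$$

The variables $a_e(t),\theta_e(t)$ are mutually independent, with means $\lambda_e(t),\mu_e(t)$. An *instance* is a choice of their laws, fixed in advance. The bound $A\ge1$ may depend on the instance. We call $\mu=(\mu(t))_{t\ge0}$ the *trajectory* of the channels, and write

$$\gamma(t_1,t_2)=\sum_{t=t_1+1}^{t_2}\|\mu(t)-\mu(t-1)\|_\infty$$

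for its total variation. Assumption 1 of [1] is that $\gamma(t_1,t_2)=O((t_2-t_1)^\alpha)$ for some $\alpha<1$.

### 2.2 Notations

Time intervals are sets of integers, and $\odot$ is the coordinatewise product. The shift $S$ acts by $(S\mu)(t)=\mu(t+1)$. For a sequence $d$, put $\overline{\mathrm{av}}(d)=\limsup_T\frac1T\sum_{t<T}d(t)$.

Let $\mathcal P$ be the convex hull of $\mathcal M$. For $y\in\mathbb R_+^E$ define

$$\chi(y)=\min\{c\ge0:\ y\in c\,\mathcal P\},\qquad \chi_f=\chi(\mathbf 1).$$

Thus $\chi(y)$ is the least time needed to give each link $e$ airtime $y_e$. The function $\chi$ is monotone, positively homogeneous and subadditive, and $\|y\|_\infty\le\chi(y)\le\|y\|_1$. If $\mathcal M$ consists of the independent sets of a conflict graph, then $\chi_f$ is the fractional chromatic number of that graph.

Let $\mathcal W$ be the set of probability vectors on $E$. The best weighted service available under weights $w\in\mathcal W$ and mean rates $u$ is

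$$U_w(u)=\max_{x\in\mathcal M}\langle w,u\odot x\rangle\in[0,1].$$

### 2.3 Policy Space and Problem Statement

An *admissible* policy chooses $x(t)$ from the past arrivals, services and decisions, and may randomize. An *idealized* policy also knows $\lambda(t)$ and $\mu(t)$. Put $Q_T^\pi=\mathbb E\|Q(T)\|_1$ under policy $\pi$. The network is *mean rate stable* if $Q_T^\pi=o(T)$.

The idealized stability region $\Lambda_s^\mu$ is the set of bounded sequences $\lambda$ for which some idealized policy is mean rate stable. By the next lemma, proved in Appendix A, it depends on the instance only through the means.

**Lemma 1.** *A bounded sequence $\lambda\ge0$ lies in $\Lambda_s^\mu$ if and only if there are $y(t)\in\mathcal P$ such that*

$$B(T):=\max_{e\in E}\ \max_{0\le s\le t\le T}\ \sum_{i=s}^{t-1}\big(\lambda_e(i)-\mu_e(i)y_e(i)\big)=o(T).$$

**Definition 1 (Efficiency).** Let $\mathcal X$ be a set of trajectories and let $\rho\in[0,1]$. An admissible policy *supports $\rho$ on $\mathcal X$* if it is mean rate stable in every instance with $\mu\in\mathcal X$ and $\lambda\in\rho\,\Lambda_s^\mu$. The *efficiency* $\rho^*(\mathcal X)$ is the supremum of the fractions that admissible policies support on $\mathcal X$.

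The policy may depend on $\mathcal X$ but not on the instance. Supporting $\rho=1$ implies throughput-optimality in the sense of [1]. Our goal is to compute $\rho^*(\mathcal X)$ and to attain it.

## 3 Efficiency of Networks with Arbitrarily Varying Statistics

### 3.1 Describing the Non-Stationary Dynamics

An informed scheduler gains by using each link in its best slots. We therefore measure how much of a link's capacity its best slots can hold.

A *curve* is a continuous concave map $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. It satisfies $\phi(p)\ge p$.

**Definition 2 (Profile).** A *profile* $\boldsymbol\phi=(\phi_e)_{e\in E}$ assigns a curve to each link. The excess of a trajectory on the window $I=[t,t+m)$ is

$$D_m(t)=\max_{e\in E}\ \max_{H\subseteq I}\ \frac1m\Big[\sum_{s\in H}\mu_e(s)-\phi_e\Big(\frac{|H|}{m}\Big)\sum_{s\in I}\mu_e(s)\Big]\ \ge0. \tag{1}$$

The class $\mathcal X(\boldsymbol\phi)$ consists of the trajectories with $\liminf_{m\to\infty}\overline{\mathrm{av}}(D_m)=0$.

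A profile does not restrict the order of the rates within a window, so they may change in every slot. The following lemma, proved in Appendix B, gives the main examples.

**Lemma 2.**

*(a) If all mean rates lie in $[\mu_{\min},\mu_{\max}]$ and $r=\mu_{\min}/\mu_{\max}>0$, then $D_m\equiv0$ for the common curve $\phi^r(p)=p/(p+r(1-p))$.*

*(b) Let $\mu$ be drawn from a stationary ergodic process, and let $G_e$ be the non-increasing quantile function of $\mu_e(0)$. If $\int_0^pG_e\le\phi_e(p)\int_0^1G_e$ for all $e$ and $p$, then $\mu\in\mathcal X(\boldsymbol\phi)$ almost surely.*

*(c) If $g\in\mathcal X(\boldsymbol\phi)$ and the trajectory $h$ has total variation $o(T)$ on $[0,T]$, then $h\odot g\in\mathcal X(\boldsymbol\phi)$.*

Taking $g\equiv\mathbf 1$ in (c) shows that the trajectories allowed in [1] have the identity curve $\phi(p)=p$.

### 3.2 The Exact Efficiency

For $p\in\mathcal P$ write $\boldsymbol\phi(p)=(\phi_e(p_e))_{e\in E}$.

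**Theorem 1.** *For every $\mathcal M$ and every profile,*

$$\rho^*(\mathcal X(\boldsymbol\phi))=\rho(\boldsymbol\phi):=\frac1{\max_{p\in\mathcal P}\chi(\boldsymbol\phi(p))}. \tag{2}$$

*If all links have the same curve $\phi$, then*

$$\rho(\boldsymbol\phi)=\frac1{\chi_f\,\phi(1/\chi_f)}. \tag{3}$$

Formula (3) is a link's average rate divided by the largest average that the curve allows over the best $1/\chi_f$ of the slots. In this respect every network behaves like one collision domain with $\chi_f$ links.

*Proof.* We first derive (3) from the definition of $\rho(\boldsymbol\phi)$. The point $p=\mathbf 1/\chi_f$ lies in $\mathcal P$ and gives $\chi(\boldsymbol\phi(p))=\chi_f\phi(1/\chi_f)$. We claim that it is a maximizer. For $\chi_f=1$ this follows from $\boldsymbol\phi(p)\le\mathbf 1$.

Otherwise let $q\mapsto c_0+c_1q$ be a supporting line of $\phi$ at $1/\chi_f$. We have $c_0\ge\phi(0)=0$. Also $c_0+c_1\ge\phi(1)\ge\phi(1/\chi_f)$, which gives $c_1\ge0$. Hence every $p\in\mathcal P$ satisfies

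$$\chi(\boldsymbol\phi(p))\le\chi(c_0\mathbf 1+c_1p)\le c_0\chi_f+c_1=\chi_f\,\phi(1/\chi_f).$$

The inequality $\rho^*\ge\rho(\boldsymbol\phi)$ is Theorem 2 below. For the converse, fix $\rho\in(\rho(\boldsymbol\phi),1]$, a maximizer $p$ in (2), and any level $\mu_{\max}\in(0,1]$. Put

$$r_e=\frac{p_e\,(1-\phi_e(p_e))}{(1-p_e)\,\phi_e(p_e)}\in[0,1]\quad\text{if }0<p_e<1,\qquad r_e=1\quad\text{otherwise}.$$

Draw i.i.d. schedules $z(t)\in\mathcal M$ with mean $p$. Each realization of $z$ defines a noiseless instance by

$$\theta_e(t)=\mu_e(t)=\mu_{\max}\big(r_e+(1-r_e)z_e(t)\big),\qquad a(t)=\lambda(t)=\rho\,\mu_{\max}\,z(t). \tag{4}$$

Activating $z(t)$ serves the traffic $\lambda/\rho$ with no backlog, so $\lambda\in\rho\Lambda_s^\mu$. The next lemma is proved in Appendix C.

**Lemma 3.** *There is $c>0$ with the following property. Suppose (4) is used on an interval $[t_0,t_1)$, with $z$ independent of all earlier slots. Then every admissible policy has $\mathbb E\|Q(t_1)\|_1\ge c\,(t_1-t_0)$, where the expectation includes $z$.*

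Use (4) at all times. Since $Q_T^\pi/T\le n$ in each instance, bounded convergence shows that $Q_T^\pi/T\not\to0$ for a set of $z$ of positive probability.

It remains to check the profile. The function $q\mapsto\int_0^qG_e/\int_0^1G_e$ is the piecewise linear interpolation of $\phi_e$ at $0,p_e,1$. By concavity it lies below $\phi_e$, so Lemma 2(b) gives $\mu\in\mathcal X(\boldsymbol\phi)$ almost surely. Thus no admissible policy supports $\rho$. ∎

The informed scheduler has zero backlog in this construction. Theorem 1 is therefore unchanged if $\Lambda_s^\mu$ is replaced by any of the approximate regions $\Lambda_s(\beta)$ of [1]. The proof of Lemma 3 also allows the policy to see the past rates of all links, so richer feedback would not improve (2).

### 3.3 Connection to Variation Budgets

**Corollary 1.** *Let $0<\mu_{\min}\le\mu_{\max}\le1$ and $r=\mu_{\min}/\mu_{\max}$, and let $V\ge0$ be non-decreasing. Let $\mathcal X_V$ consist of the trajectories with values in $[\mu_{\min},\mu_{\max}]$ and with $\gamma(0,T)\le V(T)$ for all $T$. Then*

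$$\rho^*(\mathcal X_V)=\begin{cases}1,&\text{if }V(T)=o(T),\\[2pt] 1-(1-r)(1-1/\chi_f),&\text{otherwise.}\end{cases}$$

The choice $V(T)=T$ imposes no constraint on the variation.

*Proof.* Both lower bounds follow from Lemma 2 and (3).

Suppose $V(T)\ne o(T)$. We may assume $\chi_f>1$. Choose $v\in(0,1]$ and times $T_j$ with $vT_1\ge2$, $T_{j+1}\ge2T_j$ and $V(T_j)\ge2vT_j$. On the $\lfloor vT_j\rfloor-1$ slots starting at $T_j$, use (4) with the curve $\phi^r$ and $p=\mathbf 1/\chi_f$, which give $r_e=r$. In all other slots, set every capacity to $\mu_{\max}$ and send no traffic.

The $j$-th burst adds at most $vT_j$ to the variation. For $T_j\le T<T_{j+1}$ we get $\gamma(0,T)\le2vT_j\le V(T)$, so every realization lies in $\mathcal X_V$. If $\rho$ exceeds the stated value, Lemma 3 gives expected backlog $\Omega(T_j)$ at the end of the $j$-th burst, which is before time $2T_j$. Bounded convergence again yields an unstable instance. ∎

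The second value has a simple reading. Max-Weight with the rates ignored secures a fraction $r$ of $U_w$. Activating each link with probability $1/\chi_f$ secures a fraction $1/\chi_f$. The optimal loss is the product of the losses of these two naive rules.

Randomization is necessary. Suppose two links conflict and the policy is deterministic, as MW-UCB is. Build an instance slot by slot. Give capacity $\mu_{\max}$ and arrivals $\rho\mu_{\max}$ to one of the two links that the policy is about to leave idle. Give the other capacity $\mu_{\min}$ and no arrivals. Then $\lambda\in\rho\Lambda_s^\mu$, and the backlog grows by at least $\rho\mu_{\max}-\mu_{\min}$ per slot. With unconstrained variation, such a policy therefore supports at most $r$.

## 4 Scheduling Without Assumptions on the Channels

We now construct the policy. Section 4.1 collects the learning tools, Section 4.2 defines the algorithm, and Section 4.3 proves its guarantees.

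### 4.1 Plans and Bandit Learning

After each slot, the scheduler turns every observed capacity into a bit $Y_e(t)$ that equals 1 with probability $\theta_e(t)$. We may regard these bits as drawn for all links and revealed only for the active ones. They are independent Bernoulli variables with means $\mu_e(t)$, whatever the laws of the capacities.

A *plan* of length $m$ chooses $m$ consecutive schedules, each as a function of the bits revealed since the plan began. There are finitely many plans of each length. A *mixed plan* is a probability distribution over plans of one length. Its expected weighted service is

$$J_w(\sigma,\mu)=\mathbb E\sum_{t<m}\langle w,x(t)\odot Y(t)\rangle=\mathbb E\sum_{t<m}\langle w,b(t)\rangle .$$

This is linear in $\sigma$, linear in $w$, and polynomial in $\mu(0),\dots,\mu(m-1)$.

To *repeat* $\sigma$ on an interval $I$ with $|I|\ge m$, first idle for a uniformly random number of slots in $\{0,\dots,m-1\}$. Then run independent copies of $\sigma$ back to back while a whole copy fits, and idle in the remaining slots. Each window of length $m$ inside $I$ is used with probability $1/m$. The expected weighted service is therefore

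$$\frac1m\sum_{t:\,[t,t+m)\subseteq I}J_w(\sigma,S^t\mu). \tag{5}$$

**EXP3.** We use the algorithm of [14] in the form of [15, Theorem 3.1]. Take $K$ arms, $N$ rounds and any fixed table of rewards in $[0,1]$. With learning rate $\sqrt{2\ln K/(NK)}$, its expected total reward falls short of that of any arm by at most

$$\sqrt{2NK\ln K}. \tag{6}$$

By conditioning, the same bound holds in expectation for a random table that is independent of the algorithm's coins.

**Perturbed Max-Weight.** Our second tool is the perturbed leader method [16] with explicit exploration, as in [17]. Put $\zeta=\min\{1,(n/m)^{1/3}\}$. The mixed plan $\sigma_{m,w}$ starts from a score vector $Z$ uniform on $[0,\zeta^{-2}]^E$. In each of its $m$ slots it does one of two things.

- With probability $\zeta$, it draws a link $e$ from $w$, activates it alone, and adds $Y_e/\zeta$ to $Z_e$.
- Otherwise it activates $\hat x(Z)\in\arg\max_{x\in\mathcal M}\langle Z,x\rangle$, with ties broken in a fixed order.

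Appendix D contains the standard proof of the following bound.

**Lemma 4.** *For every trajectory $\mu$ and every $y\in\mathcal P$,*

$$J_w(\sigma_{m,w},\mu)\ge\sum_{t<m}\langle w,\mu(t)\odot y\rangle-3n^{1/3}m^{2/3}.$$

### 4.2 The MW-EXP3 Algorithm

List all plans in order of length. Given $w$, form a *library* whose entry $2m-1$ is $\sigma_{m,w}$ and whose entry $2i$ is the $i$-th plan of the list. The length of each entry is at most its index.

The algorithm freezes the queue weights during a frame, as in [1, 3], and lets the frame length grow sub-linearly with the backlog, as in [18]. Within a frame, EXP3 selects among restarted learners, as in [19]. Competing with every finite rule is an idea from universal prediction [20].

> **Algorithm 1 (MW-EXP3).** At the start $\tau$ of each frame:
>
> 1. Set $q=\|Q(\tau)\|_1$ and $w=Q(\tau)/q$, taking $w$ uniform if $q=0$.
> 2. Set $k=\max\{1,\lfloor q^{1/7}\rfloor\}$. The frame has $k^4$ rounds of $k^2$ slots, so its length is $L=k^6$.
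> 3. Start a fresh copy of EXP3 for $k^4$ rounds, whose arms are the first $k$ library entries.
> 4. In each round, repeat the entry chosen by EXP3 on the slots of that round. Return the reward $k^{-2}\sum_t\langle w,x(t)\odot Y(t)\rangle$.

The only input is $\mathcal M$. Running an odd entry takes at most one Max-Weight computation per slot, and running an even entry takes a table lookup. Theorem 2 uses only the odd entries.

### 4.3 Optimality and Stability Results

Both optimality proofs rest on one sufficient condition for stability.

**Definition 3 (Certificate).** Fix $\mu$ and $\rho\in[0,1]$. Integers $m,k_0$ and a sequence $d\ge0$ form a *certificate* if the following holds. For every $w\in\mathcal W$, some mixture $\sigma$ of length-$m$ entries among the first $k_0$ satisfies

$$J_w(\sigma,S^t\mu)\ge\rho\sum_{s=t}^{t+m-1}U_w(\mu(s))-m\,d(t)\qquad\text{for all }t\ge0. \tag{7}$$

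**Lemma 5.** *If there are certificates with $\overline{\mathrm{av}}(d)$ arbitrarily small, then MW-EXP3 is mean rate stable for every $\lambda\in\rho\Lambda_s^\mu$.*

The proof is a frame-based Lyapunov argument, given in Appendix E.

**Theorem 2.** *For every profile $\boldsymbol\phi$, MW-EXP3 supports $\rho(\boldsymbol\phi)$ on $\mathcal X(\boldsymbol\phi)$.*

*Proof.* Put $\rho=\rho(\boldsymbol\phi)\le1$. Fix $w$ and a window $I=[t,t+m)$. Let $x^*(s)$ attain $U_w(\mu(s))$, and let $p=\frac1m\sum_{s\in I}x^*(s)\in\mathcal P$. Applying (1) to the sets $H_e=\{s\in I:x_e^*(s)=1\}$ gives

$$\sum_{s\in I}U_w(\mu(s))=\sum_ew_e\sum_{s\in H_e}\mu_e(s)\le\sum_{s\in I}\langle w,\mu(s)\odot\boldsymbol\phi(p)\rangle+mD_m(t).$$

By (2), the vector $y=\rho\,\boldsymbol\phi(p)$ lies in $\mathcal P$. Lemma 4 now gives (7) with $\sigma=\sigma_{m,w}$, $k_0=2m$ and

$$d(t)=D_m(t)+3(n/m)^{1/3}. \tag{8}$$

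For $\mu\in\mathcal X(\boldsymbol\phi)$, a suitable $m$ makes $\overline{\mathrm{av}}(d)$ as small as we wish. Lemma 5 completes the proof. ∎

A profile ignores temporal structure, which a specialized policy might exploit. We show next that MW-EXP3 exploits it equally well.

**Definition 4 (Time-Homogeneous Class).** A non-empty set $\mathcal X$ of trajectories is *time-homogeneous* if $S\mathcal X\subseteq\mathcal X$ and $\mathcal X$ is closed under coordinatewise limits.

Such a class is compact in the product topology. Any satisfiable family of closed conditions on finite windows, imposed at every starting time, defines one. Examples are Assumption 1 of [1] with fixed constants, a bound on the drift per slot, a given period, and a finite set of rate vectors with prescribed allowed transitions.

For such a class define the game value

$$v_m(\rho)=\min_{w\in\mathcal W}\ \max_\sigma\ \min_{\mu\in\mathcal X}\ \frac1m\Big[J_w(\sigma,\mu)-\rho\sum_{t<m}U_w(\mu(t))\Big],$$

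where $\sigma$ ranges over the mixed plans of length $m$. The extrema are attained by compactness.

**Theorem 3.** *Let $\mathcal X$ be time-homogeneous and let $\rho\in[0,1]$. The following are equivalent:*

*(a) some admissible policy supports $\rho$ on $\mathcal X$;*

*(b) $\sup_mv_m(\rho)\ge0$;*

*(c) MW-EXP3 supports $\rho$ on $\mathcal X$.*

*In particular, MW-EXP3 supports $\rho^*(\mathcal X)$ on every time-homogeneous class $\mathcal X$.*

*Proof.* Assume (b) and let $\eta>0$. Choose $m$ with $v_m(\rho)\ge-\eta$, and choose $k_0$ so that the first $k_0$ entries include all plans of length $m$. If $\mu\in\mathcal X$, then $S^t\mu\in\mathcal X$ for all $t$, so (7) holds with $d\equiv\eta$. Lemma 5 gives (c). Clearly (c) implies (a).

Now suppose that (b) fails. Then $\rho>0$, and there is $\eta>0$ with $v_m(\rho)\le-\eta$ for all $m$. The hard weights and channels may depend on $m$. The first step, proved in Appendix F, replaces them by one weight vector and one stationary law.

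**Lemma 6.** *If $v_m(\rho)\le-\eta$ for all $m$, then there are $w\in\mathcal W$ and an $S$-invariant probability measure $\nu$ on $\mathcal X$ such that every mixed plan $\sigma$, of any length $m$, satisfies*

$$\tfrac1m\,\mathbb E_\nu J_w(\sigma,\mu)\le\rho\,\mathbb E_\nu U_w(\mu(0))-\eta. \tag{9}$$

This does not yet rule out (a). Unlike a plan, a policy sees the arrivals, and the arrivals may carry information about the channels. The second step, proved in Appendix G, shows that a plan can do without this information.

**Lemma 7.** *Suppose an admissible policy supports $\rho>0$ on $\mathcal X$. Then for every $w\in\mathcal W$, every $S$-invariant probability measure $\nu$ on $\mathcal X$ and every $\eta>0$, some mixed plan violates (9).*

Together the two lemmas show that (a) fails.

Finally, every $v_m$ is non-increasing and 1-Lipschitz in $\rho$. The fractions that satisfy (b) therefore form a closed interval, which must be $[0,\rho^*(\mathcal X)]$. ∎

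We also obtain strong stability in the window-based region $\mathcal C(W,\varepsilon)$ of [1]. For $\lambda$ in this region there are $y(t)\in\mathcal P$ with

$$\sum_{t\in I}\lambda(t)\le(1-\varepsilon)\sum_{t\in I}\mu(t)\odot y(t)\qquad\text{for every }I=[jW,(j+1)W).$$

**Corollary 2.** *Let $\mu$ belong to a time-homogeneous class $\mathcal X$, with $\mu_e(t)\ge\mu_{\min}>0$. Let $\lambda\in\rho^*(\mathcal X)\,\mathcal C(W,\varepsilon)$ for some $W\ge1$ and $\varepsilon\in(0,1)$. Then under MW-EXP3,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1<\infty .$$

*If $\mathcal X$ consists of all trajectories with values in $[\mu_{\min},\mu_{\max}]$, the bound is polynomial in $n$, $A$, $W$, $1/\varepsilon$ and $1/\mu_{\min}$.*

The proof is in Appendix H. Under Assumption 1 of [1] we have $\rho^*=1$, so one policy is strongly stable on every $\mathcal C(W,\varepsilon)$. The corresponding result in [1] sets the frame length to $W$ and requires $\varepsilon$ to exceed a multiple of $W^{(\alpha-1)/3}\log W$.

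## 5 Numerical Examples

The numbers in this section are evaluations of the formulas above.

### 5.1 Common Curves

| Mean rates | Curve $\phi(p)$ | Efficiency |
|---|---|---|
| Sub-linear variation | $p$ | $1$ |
| Arbitrary, with $\mu_{\min}/\mu_{\max}=r$ | $\dfrac{p}{p+r(1-p)}$ | $r+\dfrac{1-r}{\chi_f}$ |
| Ergodic, with standard deviation at most $c$ times the mean | $\min\{1,\ p+c\sqrt{p(1-p)}\}$ | $\max\Big\{\dfrac1{\chi_f},\ \dfrac1{1+c\sqrt{\chi_f-1}}\Big\}$ |

The last curve follows from Lemma 2(b) and the Cauchy–Schwarz inequality. By Lemma 2(c), each value persists when the rates are multiplied by unknown gains of sub-linear variation.

Consider the $3\times3$ grid of [1], with node-exclusive interference and one link per edge. It is bipartite with maximum degree 4, so $\chi_f=4$. With mean rates in $\{0.25,0.75\}$ and arbitrary switching, the efficiency is exactly $1/2$. No deterministic policy exceeds $1/3$.

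If the switching is ergodic and each link spends half of the time at each level, the curve is $\min\{3p/2,(1+p)/2\}$. MW-EXP3 then supports $2/3$, however fast the switching is.

### 5.2 One Erratic Link

Let one link have the curve $\phi^r$ and conflict with some other link, and let all other links have the identity curve. Subadditivity gives

$$\chi(\boldsymbol\phi(p))\le1+\max_q(\phi^r(q)-q).$$

Time sharing between the two conflicting links attains this bound. The maximum is at $q=\sqrt r/(1+\sqrt r)$, so the efficiency is $(1+\sqrt r)/2$, whatever the rest of the network is. For $r=1/3$, one such link already costs about 21% of the region.

### 5.3 Periodic Channels

The trajectories of period $\ell$ form a time-homogeneous class. Interleave $\ell$ copies of $\sigma_{m,w}$, one for each phase. Lemma 4 gives $v_{\ell m}(1)\ge-3(n/m)^{1/3}$. By Theorem 3, MW-EXP3 stabilizes the whole idealized region for every periodic channel without being told the period. Non-constant periodic channels have linear variation and are not covered by [1].

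## 6 Conclusion

We determined what fraction of the idealized stability region can be guaranteed when the channel statistics are unknown and need not vary slowly. Under a common curve, the answer depends on the network only through its fractional chromatic number. One policy attains this fraction, and also attains the best fraction under every time-homogeneous assumption.

These results concern throughput. Our general backlog bound is $o(T)$ with no rate, and the enumeration of plans behind Theorem 3 can make convergence very slow. Sharp delay bounds, multi-hop traffic and channels that react to the scheduler are not treated here.

## Appendix

### A. Proof of Lemma 1

Suppose an idealized policy $\pi$ is mean rate stable, and put $y(t)=\mathbb Ex(t)\in\mathcal P$. Since $x(t)$ is independent of $\theta(t)$, we have $\mathbb Eb(t)=\mu(t)\odot y(t)$. Taking expectations in $Q_e(t)\ge\sum_{i=s}^{t-1}(a_e(i)-b_e(i))$ gives $B(T)\le\max_{t\le T}Q_t^\pi=o(T)$.

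Conversely, draw the schedules $x(t)$ independently with means $y(t)$. Let $M_e$ be the martingale of centered partial sums of $a_e-b_e$. Then

$$Q_e(T)=\max_{0\le s\le T}\sum_{i=s}^{T-1}(a_e(i)-b_e(i))\le B(T)+2\max_{t\le T}|M_e(t)|.$$

By Doob's inequality, the last term has expectation $O(\sqrt T)$. ∎

### B. Proof of Lemma 2

(a) If $|H|=pm$, the sum over $H$ is at most $pm\mu_{\max}$, and the sum over $I\setminus H$ is at least $(1-p)m\mu_{\min}$. The share of $H$ in the total is therefore at most $\phi^r(p)$.

(b) Let $\hat G_e$ be the non-increasing quantile function of the empirical law of $\mu_e(0),\dots,\mu_e(m-1)$. For $|H|=pm$, the expression maximized in (1) is at most

$$\int_0^p\hat G_e-\phi_e(p)\int_0^1\hat G_e\le\int_0^1|\hat G_e-G_e|.$$

The right side equals the $L^1$ distance between the empirical and true distribution functions. Its expectation tends to 0, by the ergodic theorem at each threshold and bounded convergence. Hence $\mathbb ED_m(0)\to0$. A second use of the ergodic theorem gives $\overline{\mathrm{av}}(D_m)=\mathbb ED_m(0)$ for all $m$, almost surely.

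(c) The bracket in (1) is a linear combination of the rates, with coefficients in $[-1,1]$. Replacing $h(s)$ by $h(t)$ throughout the window shows that

$$D_m^{h\odot g}(t)\le D_m^g(t)+\gamma_h(t,t+m),$$

where $\gamma_h$ is the variation of $h$. For fixed $m$ we have $\sum_{t<T}\gamma_h(t,t+m)\le m\,\gamma_h(0,T+m)=o(T)$. ∎

### C. Proof of Lemma 3

Put $\kappa_e=\mathbb E\theta_e(t)=\mu_{\max}(p_e+(1-p_e)r_e)>0$. The choice of $r_e$ gives $\kappa_e\phi_e(p_e)=\mu_{\max}p_e$, including when $p_e\in\{0,1\}$.

Let $\ell=t_1-t_0$ and $\bar x=\frac1\ell\sum_{t=t_0}^{t_1-1}\mathbb Ex(t)\in\mathcal P$. The decision $x(t)$ depends only on earlier slots and on the policy's coins, so it is independent of $z(t)$. Therefore

$$\mathbb EQ_e(t_1)\ge\ell\,(\rho\mu_{\max}p_e-\kappa_e\bar x_e)=\ell\kappa_e\big(\rho\phi_e(p_e)-\bar x_e\big).$$

Equivalently, $\rho\boldsymbol\phi(p)\le\bar x+\big(\mathbb EQ_e(t_1)/(\ell\kappa_e)\big)_{e\in E}$. Applying $\chi$ gives

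$$\rho\,\chi(\boldsymbol\phi(p))\le1+\frac{\mathbb E\|Q(t_1)\|_1}{\ell\min_e\kappa_e}.$$

The left side equals $\rho/\rho(\boldsymbol\phi)>1$. We may take $c=(\rho/\rho(\boldsymbol\phi)-1)\min_e\kappa_e$. ∎

### D. Proof of Lemma 4

The bound is trivial for $m<n$, so let $\zeta=(n/m)^{1/3}$. Let $Z_t$ be the score before slot $t$, and put $g_t=Z_{t+1}-Z_t$. The increments are independent of each other and of $Z_0$. They satisfy $\mathbb Eg_t=w\odot\mu(t)$ and $\mathbb E\|g_t\|_1^2\le1/\zeta$.

The definition of $\hat x$ gives

$$\langle Z_{t+1},\hat x(Z_{t+1})\rangle\le\langle Z_t,\hat x(Z_t)\rangle+\langle g_t,\hat x(Z_{t+1})\rangle.$$

Summing over $t$ yields

$$\sum_{t<m}\langle g_t,\hat x(Z_{t+1})\rangle\ge\sum_{t<m}\langle g_t,y\rangle-n\zeta^{-2}.$$

Given the increments, $Z_t$ and $Z_{t+1}$ are uniform on two cubes, and their laws have total variation distance at most $\zeta^2\|g_t\|_1$. Since $0\le\langle g_t,\hat x(\cdot)\rangle\le\|g_t\|_1$,

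$$\mathbb E\langle g_t,\hat x(Z_t)\rangle\ge\mathbb E\langle g_t,\hat x(Z_{t+1})\rangle-\zeta.$$

The expected weighted service in slot $t$ is at least

$$(1-\zeta)\,\mathbb E\langle w\odot\mu(t),\hat x(Z_t)\rangle\ge\mathbb E\langle g_t,\hat x(Z_t)\rangle-\zeta.$$

The total shortfall is thus at most $n\zeta^{-2}+2m\zeta=3n^{1/3}m^{2/3}$. ∎

### E. Proof of Lemma 5

Fix a certificate with $\overline{\mathrm{av}}(d)\le\eta$. Consider a frame $F=[\tau,\tau+L)$ with parameters $q,w,k$. Write $\mathbb E_\tau$ for expectation given the history at its start.

**Service in one frame.** Suppose $k\ge k_0$, so that $m\le k$. Repeat the mixture from (7) on a round $I$. After substituting (7) into (5), each term $\rho U_w(\mu(s))$ with $s\in I$ has a coefficient in $[0,1]$. These coefficients sum to $|I|-m+1$. The expected weighted service in the round is therefore at least

$$\sum_{t\in I}\big(\rho U_w(\mu(t))-d(t)\big)-k.$$

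Sum over the $k^4$ rounds. Since (5) is linear in $\sigma$, some single entry among the first $k$ achieves at least this total.

The reward that an entry would earn in a round depends only on its own fresh coins and the bits of that round. The reward table is thus independent of the coins of EXP3. By (6), EXP3 loses at most $k^2\sqrt{2k^5\ln k}\le k^5$ in weighted service. We conclude that

$$\mathbb E_\tau\sum_{t\in F}\langle w,b(t)\rangle\ge\sum_{t\in F}\Big(\rho U_w(\mu(t))-d(t)-\frac2k-\mathbb 1_{\{k<k_0\}}\Big). \tag{10}$$

For $k<k_0$ this holds because the right side is negative.

**Drift in one frame.** Let $\Phi(t)=\frac12\|Q(t)\|_2^2$. We have $\Phi(t+1)-\Phi(t)\le\langle Q(t),a(t)-b(t)\rangle+\frac12nA^2$, and each queue changes by at most $A$ per slot. Hence

$$\Phi(\tau+L)-\Phi(\tau)\le q\sum_{t\in F}\langle w,a(t)-b(t)\rangle+\tfrac12nA^2L^2. \tag{11}$$

Write $\lambda=\rho\lambda'$ with $\lambda'\in\Lambda_s^\mu$, and take $y$ and $B$ from Lemma 1 for $\lambda'$. Put $u(t)=\lambda(t)-\rho\,\mu(t)\odot y(t)$, so that $|u_e(t)|\le A$. For $t\in F$,

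$$q\big(\langle w,\lambda(t)\rangle-\rho U_w(\mu(t))\big)\le\langle Q(\tau),u(t)\rangle\le\langle Q(t),u(t)\rangle+nA^2(t-\tau).$$

Also $k<k_0$ implies $q<k_0^7$. Combining these facts with (10) and (11) gives

$$\mathbb E_\tau[\Phi(\tau+L)-\Phi(\tau)]\le\mathbb E_\tau\sum_{t\in F}\Big(\langle Q(t),u(t)\rangle+q\,d(t)+\frac{2q}k+k_0^7+nA^2L\Big). \tag{12}$$

**Summing over frames.** A frame that starts before $T$ has $q\le nAT$, $L\le(nAT)^{6/7}$ and $q/k\le2(nAT)^{6/7}$. Let $\bar T$ be the end of the last such frame. Then $T\le\bar T\le T+(nAT)^{6/7}$, which is at most $2T$ for large $T$.

There are at most $T$ such frames, and whether a frame starts before $T$ is known at its start. We may therefore sum (12) over them and take expectations:

$$\mathbb E\Phi(\bar T)\le\mathbb E\sum_{t<\bar T}\langle Q(t),u(t)\rangle+nAT\sum_{t<2T}d(t)+O(T^{13/7}).$$

Define the deterministic queue $R(0)=0$, $R(t+1)=(R(t)+u(t))^+$. It satisfies $0\le R_e(t)\le B(t)$ and $u(t)\le R(t+1)-R(t)$. Summation by parts gives, on every sample path,

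$$\sum_{t<\bar T}\langle Q(t),u(t)\rangle\le\langle Q(\bar T),R(\bar T)\rangle-\sum_{t<\bar T}\langle Q(t+1)-Q(t),R(t+1)\rangle\le4nAT\,B(2T).$$

The right side is $o(T^2)$, so $\limsup_T\mathbb E\Phi(\bar T)/T^2\le2nA\eta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|Q(T)\|_1\le\sqrt{2n\,\mathbb E\Phi(\bar T)}+nA\,(nAT)^{6/7}.$$

Thus $\limsup_T\mathbb E\|Q(T)\|_1/T\le2n\sqrt{A\eta}$. The policy does not depend on the certificate, so we may let $\eta\to0$. ∎

### F. Proof of Lemma 6

For each length $M$, let $w_M$ attain the minimum in $v_M(\rho)$. The expected payoff is bilinear and continuous in the mixed plan and in a probability measure on $\mathcal X$, and both range over compact convex sets. The maximum and minimum can therefore be interchanged [21]. We obtain a measure $\nu_M$ on $\mathcal X$ such that every mixed plan $\sigma'$ of length $M$ satisfies

$$\mathbb E_{\nu_M}\Big[J_{w_M}(\sigma',\mu)-\rho\sum_{t<M}U_{w_M}(\mu(t))\Big]\le-\eta M. \tag{13}$$

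Let $\bar\nu_M$ be the law of $S^t\mu$, where $\mu\sim\nu_M$ and $t$ is independent and uniform on $[0,M)$. By compactness, along a subsequence $w_M\to w$ and $\bar\nu_M\to\nu$ weakly. The measure $\bar\nu_M$ and its image under $S$ differ by at most $2/M$ in total variation. Since $S$ is continuous, $\nu$ is invariant.

Fix a mixed plan $\sigma$ of length $m\le M$, and let $\sigma'$ repeat it on $[0,M)$. By (5) and $J_{w_M}(\sigma,\cdot)\le m$,

$$J_{w_M}(\sigma',\mu)\ge\frac1m\sum_{t<M}J_{w_M}(\sigma,S^t\mu)-m.$$

Substituting in (13) and dividing by $M$ gives

$$\mathbb E_{\bar\nu_M}\Big[\tfrac1mJ_{w_M}(\sigma,\mu)-\rho U_{w_M}(\mu(0))\Big]\le-\eta+\frac mM .$$

The integrand is jointly continuous on the compact set $\mathcal W\times\mathcal X$. Passing to the limit along the subsequence, which does not depend on $\sigma$, proves (9). ∎

### G. Proof of Lemma 7

Let $\pi$ support $\rho$ on $\mathcal X$, and put $\delta=\eta/4$.

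**Traffic that reveals little.** Let $x^*(u)$ attain $U_w(u)$, with ties broken in a fixed order. By Birkhoff's ergodic theorem, the limit

$$\bar b(\mu)=\lim_{T\to\infty}\frac1T\sum_{t<T}\mu(t)\odot x^*(\mu(t))$$

exists for $\nu$-almost every $\mu$. It satisfies $\bar b(S\mu)=\bar b(\mu)$ and $\mathbb E_\nu\langle w,\bar b\rangle=\mathbb E_\nu U_w(\mu(0))$.

Let $\ell(\mu)$ be $\rho\bar b(\mu)$ with each coordinate rounded down to a multiple of $\delta$. It takes values in a finite set $\mathcal G$. Lemma 1 with $y(t)=x^*(\mu(t))$ shows that the constant sequence $\ell(\mu)$ lies in $\rho\Lambda_s^\mu$.

**Turning the policy into plans.** For $\ell\in\mathcal G$, let $\pi_{\ell,m}$ be the mixed plan that simulates the first $m$ slots of $\pi$. It feeds $\pi$ the arrivals $\ell$ in every slot and uses the bits $Y_e(t)$ as capacities.

Consider the instance with constant arrivals $\ell(\mu)$ and Bernoulli capacities with means $\mu$. The policy $\pi$ is mean rate stable there, and

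$$\tfrac1mJ_w(\pi_{\ell(\mu),m},\mu)\ge\langle w,\ell(\mu)\rangle-Q_m^\pi/m .$$

The left side is non-negative, and its lower limit is almost surely at least $\rho\langle w,\bar b(\mu)\rangle-\delta$. By Fatou's lemma, some $m$ satisfies

$$\tfrac1m\,\mathbb E_\nu J_w(\pi_{\ell(\mu),m},\mu)\ge\rho\,\mathbb E_\nu U_w(\mu(0))-2\delta. \tag{14}$$

**Removing the dependence on $\ell(\mu)$.** Let $\sigma$ run EXP3 for $N$ rounds of $m$ slots. Its arms are the plans $\pi_{\ell,m}$ for $\ell\in\mathcal G$, started afresh in each round, and its rewards are $\frac1m\sum_t\langle w,x(t)\odot Y(t)\rangle$. This is a mixed plan of length $Nm$. By (6),

$$J_w(\sigma,\mu)\ge\sum_{j<N}J_w(\pi_{\ell(\mu),m},S^{jm}\mu)-m\sqrt{2N|\mathcal G|\ln|\mathcal G|}.$$

Since $\ell(\mu)=\ell(S^{jm}\mu)$ and $\nu$ is invariant, all summands have the same expectation. For large $N$, (14) gives

$$\tfrac1{Nm}\,\mathbb E_\nu J_w(\sigma,\mu)\ge\rho\,\mathbb E_\nu U_w(\mu(0))-3\delta,$$

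which violates (9). ∎

### H. Proof of Corollary 2

Put $\rho=\rho^*(\mathcal X)$. Activating one uniformly random link shows that $v_1(1/n)\ge0$, so $\rho\ge1/n$. Also $U_w(\mu(t))\ge\mu_{\min}/n$. Hence

$$\varepsilon\rho\,U_w(\mu(t))\ge\delta:=\varepsilon\mu_{\min}/n^2.$$

The proof of Theorem 3 provides a certificate with $d\le\delta/4$.

A frame consists of whole windows of length $W$ and at most $2W$ other slots. Therefore

$$\sum_{t\in F}\langle w,\lambda(t)\rangle\le(1-\varepsilon)\rho\sum_{t\in F}U_w(\mu(t))+2WA.$$

Let $k_1=\max\{k_0,\lceil4(2WA+2+nA^2)/\delta\rceil\}$. If $k\ge k_1$, then $k\le L\le q/k$. By (10) and (11), the expected drift is at most

$$qL\Big(-\delta+\frac\delta4+\frac{2WA+2+nA^2}{k}\Big)\le-\frac\delta2\,qL .$$

If $k<k_1$, then $q<k_1^7$ and $L<k_1^6$, and (11) bounds the drift by $qLA+\frac12nA^2L^2$. In both cases,

$$\mathbb E_\tau[\Phi(\tau+L)-\Phi(\tau)]\le-\tfrac\delta2\,qL+3nA^2k_1^7L .$$

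Sum over the frames that start before $T$, as in Appendix E. For large $T$ this gives $\mathbb E\sum_FqL\le12nA^2k_1^7\,T/\delta$. Within a frame, $\|Q(t)\|_1\le q+nAL\le(1+nA)q+nA$. Thus

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1\le\frac{12nA^2(1+nA)\,k_1^7}{\delta}+nA .$$

Finally, let $\mathcal X$ consist of all trajectories with values in $[\mu_{\min},\mu_{\max}]$. By Corollary 1, $\rho$ is the value (3) for the curve $\phi^r$, and by Lemma 2(a), $D_m\equiv0$. The certificate (8) with $m=\lceil n(12/\delta)^3\rceil$ then has $d\le\delta/4$ and $k_0=2m$. With this choice the bound above is polynomial in the stated parameters. ∎
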